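# Coupled Rademacher Complexity and the Exact Minimax Regret Against Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning when the comparator is a set of history-dependent strategies. The known bound on minimax regret uses a Rademacher process in which the history is decoupled from the outcomes. We keep the two coupled. For absolute loss, this gives the exact minimax regret of every set of strategies. For general bounded losses, it gives an upper bound that never exceeds the decoupled one, after a necessary correction to the latter, and can be smaller by a factor of order $T$. We control the new bound by a shattering dimension, without logarithmic factors, including cases where covering numbers give nothing. For strategies with finite memory, we also show that an i.i.d. empirical process determines the regret up to a factor independent of $T$.

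## 1 Introduction

A fixed decision is a weak benchmark for a forecaster, and one would often prefer to compete with rules that react to past outcomes. Cesa-Bianchi and Lugosi [7] showed that, for binary outcomes and absolute loss, the minimax regret against *static* experts equals a Rademacher average. They pointed out that no such characterization was available for experts that read the history. Han, Rakhlin and Sridharan [10] took up the question with the sequential complexities of [16]. Their main theorem bounds the regret by twice a Rademacher complexity built from two unrelated trees, one supplying the history and the other the outcomes.

We show that this separation loses essential information. There are two sets of threshold strategies with the same decoupled complexity whose regrets are $T$ and $\Theta(\sqrt T)$. The first set also shows that the theorem of [10] fails as printed, because of a shift of one time step in the history tree. The shift is easy to repair, and our comparisons are with the repaired statement.

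Our remedy is to let one random sign both multiply the loss and select the outcome that enters the history. This coupling occurs inside the symmetrization arguments of [17, 10], and our general upper bound comes from stopping those arguments early. The main contributions concern what the coupled process determines and how to estimate it:

- With an explicit offset, it **equals** the minimax regret under absolute loss, for every set of strategies, every set of labels in $[-1,1]$, and arbitrary side information.
- Without the offset, it is the **smallest possible** bound for binary prediction among those that do not grow when the strategies are made to agree more often.
- It is bounded above and below by a coupled fat-shattering dimension. The upper bound is a Dudley-type integral with no logarithmic factor.

Several earlier results are close to ours. Minimax duality expresses regret as a supremum over all stochastic adversaries [1], whereas our formula needs only fair coins. Offset Rademacher processes bound the regret of history-independent classes [15]. Exact formulas are known for realizable binary classification [9] and for logarithmic loss [13]. Dimensions for general losses and history-independent classes appear in [18], and trees that follow a trajectory appear in [19].

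Bounds without logarithmic factors are known for history-independent classes [2, 6, 20]. They rest on two-sided covers, which cannot distinguish our two threshold classes. We therefore use one-sided approximation, an idea from multiclass classification [11] that was recently combined with chaining for the zero-one loss [5]. Real-valued chaining needs second moments of the increments, which one-sided approximation does not control. Overcoming this is the main technical step.

Section 2 states the general results. Section 3 treats threshold strategies and gives the counterexample. Section 4 proves a converse for strategies with finitely many states. The longer proofs are in the Appendix.

## 2 Minimax Regret and Coupled Rademacher Complexity

In round $t=1,\dots,T$, the learner sees side information $x_t\in\mathcal X$ and chooses a distribution $q_t$ on a decision set $\mathcal F$. Nature then chooses $z_t\in\mathcal Z$. Taking $\mathcal X$ to be a singleton removes the side information. The loss is $\ell:\mathcal F\times\mathcal Z\to[0,2]$, extended linearly to distributions.

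We call $h_t=(x_{1:t},z_{1:t-1})$ a *position*. A *strategy* maps positions to decisions. For a nonempty set $\Pi$ of strategies, $\mathcal V(\Pi)$ is the minimax value of
$$\sum_{t=1}^T\ell(q_t,z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell(\pi(h_t),z_t).$$
As in [10], the upper bound for general losses uses a one-round minimax identity. We assume that for every bounded $v:\mathcal Z\to\mathbb R$,
$$\inf_q\sup_z\,[\ell(q,z)+v(z)]=\sup_p\,\big[\inf_f\ell(f,p)+\mathbb E_{z\sim p}v(z)\big],\tag{1}$$
where $p$ is finitely supported. This holds if $\mathcal Z$ is finite, or if $\mathcal F$ is a compact metric space and each $\ell(\cdot,z)$ is continuous.

Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs. A *tree* $\mathbf z$ is a sequence in which $\mathbf z_t$ is a function of $\epsilon_{1:t-1}$. The complexity of [10] is the following supremum over trees:
$$\mathfrak R(\Pi)=\sup_{\mathbf x,\mathbf w,\mathbf z}\mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\,\ell\big(\pi(\mathbf x_{1:t},\mathbf w_{1:t-1}),\mathbf z_t\big).$$
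Let $\mathfrak R^+(\Pi)$ be the same expression with $\mathbf w_t$ allowed to depend on $\epsilon_{1:t}$. Theorem 1 of [10] asserts $\mathcal V\le2\mathfrak R$. Its proof gives $\mathcal V\le 2\mathfrak R^+$ before the final re-indexing of the history tree, and Section 3 shows that the distinction matters.

**Definition 1.** A *coupled tree* is a triple of trees $(\mathbf x,\mathbf z^+,\mathbf z^-)$. Along the path $\epsilon$ it produces $x_t=\mathbf x_t$ and $z_t=\mathbf z_t^{\epsilon_t}$, and hence positions $h_t$. Put $B(z,z')=\inf_f\frac12[\ell(f,z)+\ell(f,z')]$ and
$$\delta_t(\pi)=\frac{\ell(\pi(h_t),\mathbf z_t^-)-\ell(\pi(h_t),\mathbf z_t^+)}2,\qquad
\rho_t(\pi)=\frac{\ell(\pi(h_t),\mathbf z_t^-)+\ell(\pi(h_t),\mathbf z_t^+)}2-B(\mathbf z_t^+,\mathbf z_t^-).$$
The *coupled complexity* and its *offset* version are the following suprema over coupled trees:
$$\mathfrak C(\Pi)=\sup\,\mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\delta_t(\pi),\qquad
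\mathfrak O(\Pi)=\sup\,\mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^T\big[\epsilon_t\delta_t(\pi)-\rho_t(\pi)\big].$$

Note that $|\delta_t|\le1$ and $\rho_t\ge0$. We call a node *forced* if $\mathbf z_t^+=\mathbf z_t^-$. A forced node steers the history and has $\delta_t=0$.

A metric space is *hyperconvex* [3] if a family of closed balls has a common point whenever the distance between any two centers is at most the sum of their radii. We call $\ell$ a *hyperconvex loss* if it is such a metric on $\mathcal F$ and $\mathcal Z\subseteq\mathcal F$. The main example is absolute loss on $\mathcal F=[-1,1]$. Another is $\|f-z\|_\infty$ on $[-1,1]^n$.

**Theorem 1.** *For every set of strategies,*
$$\mathfrak O(\Pi)\le\mathcal V(\Pi)\le2\,\mathfrak C(\Pi)\le2\,\mathfrak R^+(\Pi).$$
*For absolute loss, and for every other hyperconvex loss,*
$$\mathcal V(\Pi)=\mathfrak O(\Pi)\le\mathfrak C(\Pi).$$

The proof also gives a minimax algorithm for hyperconvex losses, although we make no claim of efficiency. Other supervised losses can be reduced to this case.

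**Corollary 2.** *Let $\ell$ be hyperconvex, and let $\phi$ be convex, nondecreasing and $L$-Lipschitz. The minimax regret under $\phi\circ\ell$ is at most $L\,\mathfrak C(\Pi)$, with $\mathfrak C$ computed for $\ell$.*

The next examples concern *binary prediction*: $\mathcal F=[-1,1]$, $\mathcal Z=\{\pm1\}$ and $\ell(f,z)=|f-z|=1-fz$.

**Example 1 (Non-static experts).** Each node is either forced or tosses a fair coin for the label. Theorem 1 reads
$$\mathcal V(\Pi)=\sup\,\mathbb E\sup_{\pi\in\Pi}\Big[\sum_{t\text{ tossed}}z_t\,\pi(h_t)-\sum_{t\text{ forced}}|\pi(h_t)-z_t|\Big].$$
Trees without forced nodes give the lower bounds of [7] and [10, Theorem 2]. Thus those bounds miss exactly one option of Nature: to dictate a label and pay the comparator's loss on it.

**Example 2 (The cost of decoupling).** For $b\in\{\pm1\}^T$, let $\pi^b$ predict $b_t$ if all past labels are $+1$, and $0$ otherwise. The constant history gives $\mathfrak R=\mathfrak R^+=T$. On a coupled tree, each toss during the initial run of $+1$'s contributes at most one and ends the run with probability $1/2$. Hence $\mathfrak C\le2$.

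**Example 3 (The offset is needed).** Let $T=2n$. All strategies in $\Pi_c$ predict $c$ in the first $n$ rounds. If those $n$ labels are all $+1$, they continue with an arbitrary fixed sign sequence, and otherwise they predict $0$.

For $c=1$, forcing these labels is free, so $\mathcal V(\Pi_1)\ge n$. For $c=0$, let the learner predict $+1$ until it sees a $-1$ or completes round $n$, and $0$ afterwards. This gives $\mathcal V(\Pi_0)\le1$. The differences $\pi-\pi'$ are identical in the two classes, so no quantity depending only on these differences can characterize the regret.

Although $\mathfrak C$ can exceed the value, it is optimal in two senses. First, define the uniform martingale deviation
$$\mathfrak M(\Pi)=\sup\,\mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^T\big[\mathbb E_{t-1}\ell(\pi(h_t),z_t)-\ell(\pi(h_t),z_t)\big],$$
where the supremum is over predictable $(x_t)$ and adapted $(z_t)$ on finite filtered probability spaces. Second, call $\Pi'$ a *flattening* of $\Pi$ if it arises by choosing a set of positions and, at each of them, overwriting the decisions of all strategies by a common decision. Flattening cannot increase the covering numbers of the predictions.

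**Theorem 3.** *For every loss, $\mathfrak C\le\mathfrak M\le2\mathfrak C$. For binary prediction,*
$$\mathfrak C(\Pi)=\sup\{\mathcal V(\Pi'):\Pi'\text{ is a flattening of }\Pi\}.$$
*Hence every general upper bound on the binary regret that does not increase under flattening is at least $\mathfrak C$.*

To estimate $\mathfrak C$, we need a notion of shattering that respects the history.

**Definition 2.** Consider a complete binary tree in which each internal node $u$ carries a position $h_u$, two outcomes $z_u^\pm$ and a number $s_u$. We require every position in the $\pm$ subtree of $u$ to extend $(h_u,z_u^\pm)$, possibly by many rounds. Write
$$\delta_u(\pi)=\tfrac12\big[\ell(\pi(h_u),z_u^-)-\ell(\pi(h_u),z_u^+)\big].$$
The tree is *$\gamma$-shattered* if for every path there is $\pi\in\Pi$ such that $\epsilon_u(\delta_u(\pi)-s_u)\ge\gamma/2$ at every node of the path, where $\epsilon_u$ is the direction taken at $u$. The *coupled fat-shattering dimension* $d_\gamma\le T$ is the largest depth of a $\gamma$-shattered tree.

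**Theorem 4.** *For every loss and every set of strategies,*
$$\sup_{\gamma>0}\frac\gamma2\,d_\gamma\ \le\ \mathfrak C(\Pi)\ \le\ \inf_{0<\alpha\le1}\Big\{24\,\alpha T+1400\sqrt T\int_\alpha^1\sqrt{d_\gamma}\,d\gamma\Big\}.$$
*In particular, along any sequence of problems, $\mathfrak C=o(T)$ if and only if $d_\gamma=o(T)$ for every fixed $\gamma>0$.*

For binary prediction with strategies that depend only on $x_t$, the dimension $d_\gamma$ is the sequential fat-shattering dimension truncated at $T$. In that case Theorem 4 recovers the integral bound of Block, Dagan and Rakhlin [6]. The next section shows that it also applies beyond the reach of their covering method.

## 3 Competing with Threshold Strategies

Consider binary prediction without side information. Let $S_t=\sum_{i\le t}2^{-i}z_i$, and let $\operatorname{sign}(0)=1$. Define
$$\pi^\theta(h_t)=\operatorname{sign}(\theta-S_{t-1}),\qquad\Pi_+=\{\pi^\theta:\theta\in\mathbb R\},\qquad\Pi_-=\{-\pi^\theta:\theta\in\mathbb R\}.$$
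The class $\Pi_-$ consists of Follow the Leader rules with decaying weights and an arbitrary initial bias.

**Lemma 5.** *Both classes satisfy $\mathfrak R\le4\sqrt T$ and $\mathfrak R^+=T$. However, $\mathcal V(\Pi_+)=T$, while $\mathcal V(\Pi_-)$ and $\mathfrak C(\Pi_-)$ are $\Theta(\sqrt T)$.*

*Proof.* We use the fact that
$$S_r-S_{t-1}\text{ is nonzero and has the sign of }z_t\text{ for all }r\ge t.\tag{2}$$
By (2), the strategy $\pi^\theta$ with $\theta=S_T$ predicts every label correctly. Uniform labels therefore force regret $T$ against $\Pi_+$, and predicting $0$ achieves it. Taking $\mathbf w_t=\epsilon_t$ and a constant tree $\mathbf z$ gives $\mathfrak R^+=T$ for both classes.

Now let $\mathbf w$ be an ordinary tree. By (2), on the history $\mathbf w$ the predictions of $\pi^\theta$ equal $\mathbf w_t$ before some round $r\le T+1$ and are constant from round $r$ on. With $\xi_t=\epsilon_t\mathbf z_t$, the expectation defining $\mathfrak R$ is thus, for either class, at most
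$$\mathbb E\max_r\Big|\sum_{t<r}\xi_t\mathbf w_t\Big|+\mathbb E\max_r\Big|\sum_{t\ge r}\xi_t\Big|.$$
Both $\mathbf w_t$ and $\mathbf z_t$ depend only on $\epsilon_{1:t-1}$. Hence each of $(\xi_t\mathbf w_t)$ and $(\xi_t)$ is a sequence of independent uniform signs. Doob's inequality bounds each term by $2\sqrt T$.

Finally, consider the root of a tree shattered by $\Pi_-$, located in round $t$. Its two labels must differ. A strategy serving the branch with label $+1$ must predict $+1$ at the root, so it has $\theta<S_{t-1}$. By (2), it predicts $+1$ at every later position of that branch. No further node there can be shattered, so $d_\gamma\le1$.

Theorems 1 and 4 now give $\mathcal V(\Pi_-)\le\mathfrak C(\Pi_-)=O(\sqrt T)$. The class contains both constant strategies, so $\mathcal V(\Pi_-)\ge\mathbb E|\sum_t\epsilon_t|=\Omega(\sqrt T)$. ∎

The class $\Pi_+$ contradicts $\mathcal V\le2\mathfrak R$ for large $T$. The convention of [10] that the first round is free changes these quantities by only $O(1)$.

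The class $\Pi_-$ shows that the repaired bound can be vacuous when ours has the right order. Moreover, $\Pi_-=-\Pi_+$, so the two classes have the same integral and fractional covering numbers on every history tree. Any valid regret bound based only on those numbers is at least $T$ for $\Pi_-$.

## 4 Competing with Finite-State Strategies

Threshold strategies remember the whole past. We now show that decoupling costs only a bounded factor when the past is compressed into a statistic that forgets.

Let $|\mathcal Z|=m\ge2$. Assume that the loss is *balanced*, meaning that $\frac1m\sum_z\ell(f,z)$ equals a constant $\bar\ell$ for all $f$. This covers binary prediction, the zero-one loss, and linear losses on symmetric finite sets.

Suppose that the strategies depend on $h_t$ only through $x_{1:t}$ and a common statistic $\sigma_{t-1}$, where $\sigma_0$ is fixed and $\sigma_t=A_t(\sigma_{t-1},z_t)$. With i.i.d. uniform outcomes $Z_t$, define
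$$\mathfrak U(\Pi)=\sup\,\mathbb E\sup_{\pi\in\Pi}\sum_{t=1}^T\big[\bar\ell-\ell(\pi(h_t),Z_t)\big].$$
The outer supremum is over choices of $x_t$ as a function of $Z_{1:t-1}$, and it disappears when there is no side information.

Under the same law, let $\nu$ be the least positive value of $\mathbb P(\sigma_t=c)$ over $0\le t<T$ and states $c$. Let
$$\tau=\max_{t<T,\,c}\ \sum_{s=1}^t\max_{c',z}\big|\mathbb P(\sigma_t=c\mid\sigma_{s-1}=c',Z_s=z)-\mathbb P(\sigma_t=c\mid\sigma_{s-1}=c')\big|,$$
where $c'$ ranges over the states reachable at time $s-1$.

**Theorem 6.** *With $\kappa=(m-1+\tau)/\nu$,*
$$\mathfrak U(\Pi)\le\mathcal V(\Pi)\le2\,\mathfrak R^+(\Pi)\le2\kappa\,\mathfrak U(\Pi).$$
*For binary prediction, the factors $2$ can be omitted.*

Suppose that $\sigma_t$ records the last $k$ outcomes. Then $\nu\ge m^{-k}$ and
$$\tau\le\Big(1-\frac1m\Big)\sum_{r=0}^{k-1}m^{-r}=1-m^{-k},$$
so $\kappa\le m^{k+1}-1$. In particular, every class of binary experts with memory $k$, including time-varying ones, satisfies
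$$\mathbb E\sup_{\pi\in\Pi}\sum_t\epsilon_t\pi(\epsilon_{1:t-1})\ \le\ \mathcal V(\Pi)\ \le\ (2^{k+1}-1)\,\mathbb E\sup_{\pi\in\Pi}\sum_t\epsilon_t\pi(\epsilon_{1:t-1}).$$
For $k=0$ this is the identity of [7]. For every fixed $k$, it characterizes the regret up to constants by the very process considered there.

The inequality $\mathfrak R^+\le(m^{k+1}-1)\mathcal V$ is optimal within a factor of two.

**Lemma 7.** *For all $m\ge2$ and $T>k\ge0$, there are a balanced loss and a class with memory $k$ such that $\mathfrak R^+\ge\mathfrak R\ge\frac12m^{k+1}\,\mathcal V>0$.*

*Proof.* Let $\mathcal F$ be the simplex on $\{1,\dots,m\}$, with $\ell(f,z)=1-f_z$. Let $u$ be the uniform vector and $a=1/(m(k+1))$. For $b\in\{\pm1\}^T$, let $\pi^b$ predict $u+ab_t(e_1-e_2)$ if $t>k$ and the last $k$ outcomes all equal $1$, and $u$ otherwise. The trees $\mathbf w\equiv\mathbf z\equiv1$ give $\mathfrak R\ge a(T-k)$.

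The best cumulative loss in the class is $T\bar\ell-\varphi(z_{1:T})$, where
$$\varphi=a\,\#\{t>k:\ z_{t-k}=\dots=z_{t-1}=1,\ z_t\in\{1,2\}\}.$$
Changing one outcome changes $\varphi$ by at most $1/m$. Following Cover [8], the learner can therefore play the probability vector
$$f_z=\tfrac1m+\mathbb E[\varphi\mid z_{1:t-1},Z_t=z]-\mathbb E[\varphi\mid z_{1:t-1}].$$
On every sequence, its regret telescopes to $\mathbb E\varphi=\mathfrak U$. Thus $\mathcal V=\mathfrak U=2am^{-k-1}(T-k)$. ∎

Our exact formula is limited to hyperconvex losses. For other losses and unrestricted memory, Theorem 1 gives only a pair of bounds, and these need not match.

## A Proofs

A *prefix* $g$ is a list of completed rounds. We write $h=gx$ for the next position and $hz$ for the next prefix. At a given position $h$, let $\ell_z$ denote the function $\pi\mapsto\ell(\pi(h),z)$.

### Proof of Theorem 1

**Lower bound.** Let Nature follow a coupled tree with fair signs. Given the past, the learner's expected loss in round $t$ is at least $B(\mathbf z_t^+,\mathbf z_t^-)$. Moreover,
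$$B(\mathbf z_t^+,\mathbf z_t^-)-\ell(\pi(h_t),z_t)=\epsilon_t\delta_t(\pi)-\rho_t(\pi).\tag{3}$$
Summing over $t$ gives $\mathcal V\ge\mathfrak O$.

**Upper bound.** We use a relaxation in the sense of [14]. For bounded $R:\Pi\to\mathbb R$, put $\Psi(g,R)=\sup_\pi R(\pi)$ if $g$ has length $T$. For shorter $g$, put
$$\Psi(g,R)=\sup_{x,z,z'}\frac12\Big[\Psi\Big(hz,R+\frac{\ell_{z'}-\ell_z}2\Big)+\Psi\Big(hz',R+\frac{\ell_z-\ell_{z'}}2\Big)\Big].\tag{4}$$
Unrolling the recursion gives $\Psi(\emptyset,0)=\mathfrak C$. By induction, $\Psi(g,\cdot)$ is convex and nondecreasing, and it commutes with adding constants.

Let $z,z'$ be independent with law $p$. Jensen's inequality, followed by exchangeability and (4), gives
$$\mathbb E_z\Psi\Big(hz,R+\frac{\mathbb E_{z'}\ell_{z'}-\ell_z}2\Big)\le\mathbb E_{z,z'}\Psi\Big(hz,R+\frac{\ell_{z'}-\ell_z}2\Big)\le\Psi(g,R).\tag{5}$$
Apply (1) with $v(z)=2\Psi(hz,R-\ell_z/2)$. Since $\inf_f\ell(f,p)\le\mathbb E_{z'}\ell_{z'}(\pi)$ for every $\pi$, inequality (5) yields
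$$\inf_q\sup_z\Psi\Big(hz,R+\frac{\ell(q,z)-\ell_z}2\Big)\le\Psi(g,R).$$
Let $R(\pi)$ be half the current regret against $\pi$. The learner can then keep $\Psi$ from increasing, up to an arbitrarily small error per round. Hence $\mathcal V\le2\mathfrak C$.

**Comparison with $\mathfrak R^+$.** Split the supremum of $\sum_t\epsilon_t\delta_t(\pi)$ into its $\mathbf z^-$ part and its $\mathbf z^+$ part. The outcome $z_t$ is a function of $\epsilon_{1:t}$, so the first part has expectation at most $\mathfrak R^+/2$. So does the second, after replacing $\epsilon$ by $-\epsilon$.

**Hyperconvex losses.** For bounded $v$, put
$$c(v)=\sup_{z,z'}\tfrac12\big[\ell(z,z')+v(z)+v(z')\big].$$
The radii $r(z)=c(v)-v(z)$ are nonnegative and satisfy $\ell(z,z')\le r(z)+r(z')$. Hyperconvexity gives $f\in\mathcal F$ such that
$$\ell(f,z)+v(z)\le c(v)\qquad\text{for all }z\in\mathcal Z.\tag{6}$$
Define $W(g)=-\inf_\pi\sum_t\ell(\pi(h_t),z_t)$ for prefixes of length $T$. For shorter prefixes, define
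$$W(g)=\sup_{x,z,z'}\big[B(z,z')+\tfrac12W(hz)+\tfrac12W(hz')\big].$$
By (3), $W(\emptyset)=\mathfrak O$.

At position $h$, let the learner play the point $f$ given by (6) for $v(z)=W(hz)$. The triangle inequality gives $\frac12\ell(z,z')\le B(z,z')$, so $\ell(f,z)+W(hz)\le W(g)$ for every $z$. Summing over the rounds bounds the regret by $\mathfrak O$. Finally, $\mathfrak O\le\mathfrak C$ because $\rho_t\ge0$. ∎

### Proof of Corollary 2

Apply (6) to $v(z)=\Psi(hz,R-\ell_z)$. Since $\ell(z,z')\le\ell_z+\ell_{z'}$ pointwise on $\Pi$,
$$\tfrac12\ell(z,z')+v(z)\le\Psi\big(hz,R+\tfrac12(\ell_{z'}-\ell_z)\big).$$
Thus $c(v)\le\Psi(g,R)$ by (4). The resulting decision $f$ satisfies, for $\omega=1$ and all $z$,
$$\Psi\big(hz,R+\omega(\ell(f,z)-\ell_z)\big)\le\Psi(g,R).$$
The same inequality holds for $\omega=0$, by taking $z'=z$ in (4). By convexity it holds for all $\omega\in[0,1]$.

After seeing $z_t$, update $R$ with a weight $\omega_t\in[0,1]$ such that $L\omega_t$ is a subgradient of $\phi$ at $\ell(f_t,z_t)$. The regret against any $\pi$ under $\phi\circ\ell$ is then at most
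$$L\sum_t\omega_t\big[\ell(f_t,z_t)-\ell(\pi(h_t),z_t)\big]\le L\,\Psi(\emptyset,0)=L\,\mathfrak C.\qquad∎$$

### Proof of Theorem 3

A coupled tree is an admissible process in the definition of $\mathfrak M$, with increments $\epsilon_t\delta_t(\pi)$. Hence $\mathfrak C\le\mathfrak M$. For a general process with prefixes $g_t$, let $R_t$ be half the partial sum in that definition. By (5), $\Psi(g_t,R_t)$ is a supermartingale, so $\mathfrak M\le2\mathfrak C$.

For the second claim we use a pruning operation. Suppose that a node contributes zero to the sum for every strategy. Replace it by a forced node that uses, on both sides, the outcome and subtree of the child with the larger conditional expected supremum. This does not decrease the expected supremum.

Let $\Pi'$ be a flattening of $\Pi$ on a set $H$ of positions, and fix a coupled tree. At a position in $H$, the term $\epsilon_t\delta_t$ is common to all of $\Pi'$ and has mean zero, so it may be deleted. Prune all these nodes, working from the leaves to the root. On the resulting tree, $\Pi'$ and $\Pi$ generate the same process. Hence $\mathcal V(\Pi')\le\mathfrak C(\Pi')\le\mathfrak C(\Pi)$.

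Conversely, fix a coupled tree for $\Pi$ and prune its forced nodes. Afterwards, any two nodes with the same position carry identical subtrees. We may therefore flatten $\Pi$ by making all strategies predict the forced label at each forced position. This leaves every $\delta_t$ unchanged and makes $\rho_t=0$ at forced nodes. In binary prediction, $\rho_t=0$ at the other nodes as well. Thus $\mathcal V(\Pi')\ge\mathbb E\sup_{\pi\in\Pi}\sum_t\epsilon_t\delta_t(\pi)$. Taking the supremum over trees completes the proof. ∎

### Proof of Theorem 4

For the lower bound, turn a $\gamma$-shattered tree into a coupled tree by filling all remaining rounds with forced nodes. The terms $\epsilon_us_u$ sum to a variable of mean zero, so the expected supremum is at least $\gamma d_\gamma/2$.

For the upper bound we need a one-sided version of the Standard Optimal Algorithm [12, 16]. For $\Lambda\subseteq\Pi$, let $d_\gamma(\Lambda,g)$ be the largest depth of a tree that is $\gamma$-shattered by $\Lambda$ and whose positions extend $g$. Set $d_\gamma(\emptyset,g)=-1$. This quantity cannot increase when $\Lambda$ shrinks or $g$ is extended.

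**Lemma 8.** *Fix a nonempty $\Lambda$, a position $h=gx$ and outcomes $z^\pm$. Put $\delta=(\ell_{z^-}-\ell_{z^+})/2$. There is $v\in\mathbb R$ such that, for both signs $e$,*
$$d_\gamma\big(\{\pi\in\Lambda:e(\delta(\pi)-v)\ge\gamma\},\,hz^e\big)<d_\gamma(\Lambda,g).$$

*Proof.* Let $k=d_\gamma(\Lambda,g)$ and define
$$A_+=\{a:d_\gamma(\Lambda\cap\{\delta\ge a\},hz^+)\ge k\},\qquad A_-=\{b:d_\gamma(\Lambda\cap\{\delta\le b\},hz^-)\ge k\}.$$
If $a\in A_+$ and $b\in A_-$, then $a-b<\gamma$. Otherwise the two trees could be joined under a root with witness $(a+b)/2$, giving a shattered tree of depth $k+1$.

If $A_+$ is empty, take $v=-1$, which works because $\delta\ge-1$. Otherwise take $v=\sup A_+-\gamma/2$. Then $v+\gamma\notin A_+$. Some $a\in A_+$ satisfies $a\ge v$, so also $v-\gamma\notin A_-$. ∎

Fix a coupled tree and any choice $\pi^*=\pi^*(\epsilon_{1:T})\in\Pi$. Put $G_t=\epsilon_t\delta_t(\pi^*)\le1$, and write $\gamma_i=2^{-i}$ and $D_i=d_{\gamma_i}$. We prove that for every integer $J\ge0$,
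$$\mathbb E\sum_tG_t\le6\gamma_JT+676\sqrt T\sum_{i=1}^J\gamma_i\sqrt{D_i}.\tag{7}$$
The proof approximates $G_t$ from one side using short random messages about $\pi^*$. Sampling the mistakes follows [2, 6], and measuring the links of a chain by mutual information follows [4].

**Step 1: messages.** For each pair $1\le i\le j\le J$ we run a *channel* $(j,i)$. Given $\epsilon$, the channels use independent coins. Each channel keeps a set $\Lambda$, initially $\Pi$.

In round $t$, the channel computes $v_t$ from Lemma 8 at scale $\gamma_i$. Call the round *bad* if $G_t-\epsilon_tv_t\ge\gamma_i$. Put $a=8^{j-i}D_i/T$. On a bad round, with probability $a/(1+a)$, the channel sends $M_t=\epsilon_t$ and replaces $\Lambda$ by
$$\{\pi\in\Lambda:M_t(\delta_t(\pi)-v_t)\ge\gamma_i\}.$$
In all other cases it sends $M_t=0$ and keeps $\Lambda$. Its *output* is $o_t=M_t$ if $M_t\ne0$, and $o_t=v_t$ otherwise. Thus $o_t$ is a function of $\epsilon_{1:t-1}$ and the channel's messages.

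The set $\Lambda$ always contains $\pi^*$. By Lemma 8, at most $D_i$ messages are nonzero. If $D_i=0$, there are no bad rounds at all, and (8) and (9) below are trivial. So assume $D_i\ge1$ in deriving them.

Say that the channel *fails* in a round if the round is bad and $M_t=0$. Unless it fails, $G_t\le\epsilon_to_t+\gamma_i$. On a bad round, failure is $1/a$ times as likely as a nonzero message. Hence
$$\mathbb E\,\#\{\text{failures}\}\le D_i/a=8^{i-j}T.\tag{8}$$

Let $Q$ be the law of $T$ independent symbols, each equal to $+1$ with probability $D_i/(4T)$, to $-1$ with the same probability, and to $0$ otherwise. A possible message string $M$ has $N\le D_i$ nonzero symbols. It satisfies $\mathbb P(M\mid\epsilon)\le a^N$ and, since $D_i\le T$, also $Q(M)\ge(D_i/(4T))^Ne^{-D_i}$. Therefore
$$\log\frac{\mathbb P(M\mid\epsilon)}{Q(M)}\le D_i\log(4e\cdot8^{j-i})\le3(j-i+1)D_i.\tag{9}$$

Let $\mathcal M^j$ collect all messages of the channels $(j',i)$ with $j'\le j$. Put $\mathcal G_t^j=\sigma(\epsilon_{1:t-1},\mathcal M^j)$ and $\beta_t^j=\mathbb E[\epsilon_t\mid\mathcal G_t^j]$. Pinsker's inequality, the chain rule, and (9) summed over channels give
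$$\sum_t\mathbb E(\beta_t^j)^2\le2I(\epsilon;\mathcal M^j)\le6\sum_{i\le j}(j-i+1)^2D_i.\tag{10}$$

**Step 2: combining the scales.** Fix $j$ and $t$. Set $y_0=0$. For $i=1,\dots,j$, let $y_i$ be the projection of the output $o_t$ of channel $(j,i)$ onto $[y_{i-1}-\gamma_i,\,y_{i-1}+\gamma_i]$. Define
$$Y_t^j=y_j,\qquad X_t^j=G_t-\epsilon_tY_t^j.$$
Then $Y_t^j$ is $\mathcal G_t^j$-measurable, and $X_t^0=G_t$.

If none of the channels $(j,1),\dots,(j,i)$ fails in round $t$, then $G_t\le\epsilon_ty_i+\gamma_i$. This holds for $i=0$, and the induction step is
$$\epsilon_ty_i\ge\min\{\epsilon_to_t,\ \epsilon_ty_{i-1}+\gamma_i\}\ge G_t-\gamma_i.$$
So $X_t^j\le\gamma_j$ if no channel fails. If $i$ is the smallest failing index, then $X_t^j\le\gamma_{i-1}+|y_j-y_{i-1}|\le4\gamma_i$. By (8), for every $0\le j\le J$,
$$\sum_t\mathbb E(X_t^j)_+^2\le\gamma_j^2T+16\sum_{i=1}^j\gamma_i^2\,8^{i-j}T\le33\gamma_j^2T.\tag{11}$$

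**Step 3: one-sided chaining.** Inequality (11) says nothing about negative parts, so $Y_t^j-Y_t^{j-1}$ may be large. We show that a large increment is harmless.

Fix $t$ and $j\ge1$, and drop the index $t$. Write $\mathbb E'$ for expectation given $\mathcal G^j$, and put $b^j=\mathbb E'[(X^{j-1})_++(X^j)_+]$. We claim that
$$(\mathbb E'X^{j-1})_+\le(\mathbb E'X^j)_++4|\beta^j|\,b^j.\tag{12}$$
This is immediate where $\mathbb E'X^{j-1}\le0$. It also holds where $|\beta^j|\ge1/2$, because the left side is at most $b^j$.

In the remaining case, let $\Delta=Y^j-Y^{j-1}$. It is $\mathcal G^j$-measurable, and $X^{j-1}-X^j=\epsilon\Delta$. Each value of $\epsilon$ has conditional probability at least $1/4$. Also $\mathbb E'(X^{j-1})_-\le\mathbb E'(X^{j-1})_+$, since $\mathbb E'X^{j-1}>0$. Consequently,
$$\frac{|\Delta|}4\le\mathbb E'(-\epsilon\Delta)_+\le\mathbb E'(X^j)_++\mathbb E'(X^{j-1})_-\le b^j.$$
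Since $\mathbb E'X^{j-1}=\mathbb E'X^j+\beta^j\Delta$, this proves (12).

**Step 4: summation.** Let $r_j=\sum_t\mathbb E\big(\mathbb E[X_t^j\mid\mathcal G_t^j]\big)_+$. Then $\mathbb E\sum_tG_t\le r_0$, and (11) gives $r_J\le6\gamma_JT$. It also gives
$$\Big(\sum_t\mathbb E(b_t^j)^2\Big)^{1/2}\le(\gamma_{j-1}+\gamma_j)\sqrt{33T}=3\gamma_j\sqrt{33T}.$$
Because $\mathcal G_t^{j-1}\subseteq\mathcal G_t^j$, Jensen's inequality and (12) yield the first inequality below. Cauchy–Schwarz and (10) yield the second:
$$r_{j-1}-r_j\le4\sum_t\mathbb E\,|\beta_t^j|\,b_t^j\le169\,\gamma_j\sqrt T\sum_{i\le j}(j-i+1)\sqrt{D_i}.$$
Summing over $j$ and using $\sum_{j\ge i}(j-i+1)\gamma_j=4\gamma_i$ proves (7).

Finally, $\gamma_i\sqrt{D_i}\le2\int_{\gamma_{i+1}}^{\gamma_i}\sqrt{d_\gamma}\,d\gamma$. For $\alpha\le1/2$, choose $J$ with $\gamma_{J+2}<\alpha\le\gamma_{J+1}$, and the stated bound follows from (7). For $\alpha>1/2$ it follows from $\mathfrak C\le T$. ∎

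### Proof of Theorem 6

Against uniform outcomes, every decision has expected loss $\bar\ell$. Hence $\mathfrak U\le\mathcal V$. By Theorem 1, it remains to prove $\mathfrak R^+\le\kappa\,\mathfrak U$.

Fix $\mathbf x,\mathbf w,\mathbf z$ as in the definition of $\mathfrak R^+$, and let $c_t$ be the statistic of $\mathbf w_{1:t}$. Given $\epsilon$, we generate outcomes $\tilde Z_t$ with statistics $\tilde\sigma_t$. Let $\mu_t$ be the conditional law of $\tilde\sigma_t$ given $\epsilon$, which by construction depends only on $\epsilon_{1:t}$. Let $u$ be the uniform distribution, and let $e_z$ be the point mass at $z$.

If $\tilde\sigma_{t-1}\ne c_{t-1}$, draw $\tilde Z_t$ from $u$. Otherwise draw it from
$$u-\frac{\epsilon_t}{\kappa\,\mu_{t-1}(c_{t-1})}\,(e_{\mathbf z_t}-u).\tag{13}$$
This is a probability vector provided that $\kappa\,\mu_{t-1}(c_{t-1})\ge m-1$.

We verify this condition by induction. It holds for $t=1$. Let $P_t$ be the transition kernel of the statistic under a uniform outcome. As long as the construction is valid,
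$$\mu_t=\mu_{t-1}P_t-\frac{\epsilon_t}\kappa\big(e_{A_t(c_{t-1},\mathbf z_t)}-P_t(c_{t-1},\cdot)\big).$$
Unrolling this recursion and using the definition of $\tau$ gives $|\mu_t(c)-\mathbb P(\sigma_t=c)|\le\tau/\kappa$ for $t<T$. The state $c_t$ is reachable, so
$$\mu_t(c_t)\ge\nu-\tau/\kappa=(m-1)/\kappa,$$
which completes the induction.

The sign $\epsilon_t$ is independent of $(\epsilon_{1:t-1},\tilde Z_{1:t-1})$. Averaging (13) over $\epsilon_t$ shows that $\tilde Z_t$ is uniform given this past, and $\mathbf x_t$ is a function of the same past. Backward induction, bounding each choice of $x_t$ by the best one, therefore gives
$$\mathbb E\sup_\pi\sum_t\big[\bar\ell-\ell(\pi(\mathbf x_{1:t},\tilde Z_{1:t-1}),\tilde Z_t)\big]\le\mathfrak U.\tag{14}$$

On the event $\tilde\sigma_{t-1}=c_{t-1}$, every strategy makes the same decision on $\tilde Z_{1:t-1}$ as on $\mathbf w_{1:t-1}$. Since the loss is balanced, (13) gives, for every $\pi$,
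$$\mathbb E\big[\bar\ell-\ell(\pi(\mathbf x_{1:t},\tilde Z_{1:t-1}),\tilde Z_t)\,\big|\,\epsilon\big]=\frac{\epsilon_t}\kappa\big[\ell(\pi(\mathbf x_{1:t},\mathbf w_{1:t-1}),\mathbf z_t)-\bar\ell\,\big].$$
Apply Jensen's inequality to (14) conditionally on $\epsilon$. The terms $\epsilon_t\bar\ell$ do not depend on $\pi$ and have mean zero, so
$$\mathbb E\sup_\pi\sum_t\epsilon_t\,\ell\big(\pi(\mathbf x_{1:t},\mathbf w_{1:t-1}),\mathbf z_t\big)\le\kappa\,\mathfrak U.$$
Taking the supremum over $\mathbf x,\mathbf w,\mathbf z$ completes the proof. ∎
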